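# A Worst-Case Leader Budget for Opinion Diversity in Bounded-Degree Networks Without Long Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Mackin and Patterson measured the diversity of French-DeGroot opinions by sorting them into $R$ bins and computing the Simpson and Shannon indices. They solved the two-leader placement problem on paths, cycles, and certain trees. We study many leaders, each with opinion 0 or 1, on any connected $n$-node network of bounded degree that has no long chain of degree-two nodes. For $M^{O(1)}\log^2 n\le R\le n$, we prove that $M^{O(1)}(n/R)\log^2 n$ leaders can achieve Simpson index $1-1/M$ and Shannon index $\ln M$. Such leaders can be found in randomized polynomial time. On expanders, order $n/R$ leaders are necessary for every large fixed $M$, so the worst-case budget is determined up to a factor $O(\log^2 n)$. With one bin per follower, polylogarithmically many leaders bring the Simpson index to $1-o(1)$ on every network in this class.

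## I. Introduction

Repeated averaging pulls the opinions in a social network together. Members who never change their minds, called *leaders*, can prevent exact consensus. They need not produce a range of views, however: the followers may all settle on nearly the same compromise, or split into a few unanimous blocks. It is therefore natural to ask which networks can be made diverse, and how many leaders this takes.

Mackin and Patterson [1] gave a precise meaning to diversity. Leaders hold opinion 0 or 1, the interval $[0,1]$ is cut into $R$ bins, and the histogram of follower opinions is scored by the Simpson or Shannon index. They found optimal two-leader placements on paths, cycles, and certain trees, and left general graphs and multiple leaders open. Their solutions use explicit formulas for the opinions, which general graphs lack. Moreover, the indices are not monotone in the leader set, so one additional leader can undo the work of the others.

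We consider all connected networks of bounded degree in which chains of degree-two nodes have bounded length. We show that about $n/R$ leaders, up to a factor $\log^2 n$, suffice to reach any fixed level of diversity, provided $R$ is at least a large multiple of $\log^2 n$. Beyond that budget, the guaranteed effective number of opinions grows as a power of the number of leaders. No assumption on expansion, geometry, or randomness is needed. We also show that expanders require order $n/R$ leaders, so they are, up to the logarithmic factor, the hardest networks in the class to diversify.

*Related Work:* The closest work is [1]. Other studies of opposing leaders optimize the average opinion [2], [3], or quadratic measures of disagreement and polarization [4]. These objectives do not control how many followers share a bin. Acemoglu, Como, Fagnani, and Ozdaglar [5] proved that a small set of stubborn agents has nearly the same influence on most members of a rapidly mixing network. Our Theorem 2 is a simple quantitative form of that phenomenon. Our main result, Theorem 1, goes in the opposite direction, and we know of no earlier guarantee of this kind for general topologies.

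The proof borrows approximately stable committees [6], [7], Thorup–Zwick distance labels [8], and the Littlewood–Offord inequality [9]. The game in Appendix B is modeled on stable lotteries [7]. The counting of triples in Appendix A is in the spirit of Burton and Keane [10], and the "dials" below imitate resistor-ladder digital-to-analog converters.

Section II defines the model and the problems. Section III gives the upper and lower bounds, Section IV applies them to examples, and Section V concludes. Two longer proofs appear in the Appendix.

## II. System Model

Let $G=(V,E)$ be a connected, undirected, unweighted graph with $n\ge3$ nodes and Laplacian $L$. We write $d(u,v)$ for graph distance and $r(u,v)$ for effective resistance.

**Definition 1.** For $\Delta\ge3$, the class $\mathcal G_\Delta$ consists of the connected graphs that have maximum degree at most $\Delta$ and contain no path of $\Delta$ nodes all having degree two.

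A *placement* is a nonempty set $S=S_0\cup S_1$ of leaders, where nodes in $S_0$ hold opinion 0 and nodes in $S_1$ hold opinion 1. Each of the $n_f=n-|S|$ followers obeys
$$\dot x_v=-\sum_{u\sim v}(x_v-x_u).$$
The states converge to the unique function $h:V\to[0,1]$ that agrees with the leaders' opinions on $S$ and satisfies $Lh=0$ on the followers.

### A. Diversity Performance Measures

Divide $[0,1]$ into $R$ bins of equal length. Let $c_i$ be the number of followers whose opinion lies in bin $i$, and let $p_i=c_i/n_f$.

**Definition 2** ([1]). The Simpson and Shannon Opinion Diversity Indices are
$$\mathcal O_{\rm Sim}=1-\frac{\sum_i c_i(c_i-1)}{n_f(n_f-1)},\qquad \mathcal O_{\rm Shan}=-\sum_i p_i\ln p_i .$$

Direct calculation and Jensen's inequality give
$$1-\sum_i p_i^2\le \mathcal O_{\rm Sim}\le 1-\sum_i p_i^2+\frac1{n_f},\qquad \mathcal O_{\rm Shan}\ge-\ln\sum_i p_i^2. \tag{1}$$

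### B. Problem Formulation

We are given an existing 0-leader $l_0$ and a budget $k$. The multi-leader versions of the problems in [1] are
$$\text{maximize } \mathcal O_{\rm Sim}\quad\text{subject to } l_0\in S_0,\ |S|\le k, \tag{LS1}$$
$$\text{maximize } \mathcal O_{\rm Shan}\quad\text{subject to } l_0\in S_0,\ |S|\le k. \tag{LS2}$$

## III. Analysis

### A. Networks in $\mathcal G_\Delta$

Define
$$\chi=\min\Big\{\ln^2 n,\ 1+\max_{u,v}r(u,v)\Big\}.$$

**Theorem 1.** *For every $\Delta\ge3$ there is a constant $a$ with the following property. Let $G\in\mathcal G_\Delta$, $l_0\in V$, $M\ge2$, and $M^a\chi\le R\le n$. Then there is a placement with $l_0\in S_0$ and*
$$|S|\le \min\{M^a\chi\, n/R,\ n/2\}$$
*such that, with $R$ or more bins,*
$$\mathcal O_{\rm Sim}\ge 1-1/M,\qquad \mathcal O_{\rm Shan}\ge\ln M .$$
*Such a placement can be found in randomized polynomial time.*

We will choose the positions of the leaders carefully and their opinions by independent fair coins. Two things could leave many followers in one bin. A follower may depend on only a few leaders, which Lemma 3 addresses. Two followers may also depend on many leaders in almost the same way, which Lemma 4 addresses.

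We first recall some standard facts [11]. Let $T_A\ge0$ be the first time a simple random walk is in $A$. Let $H_S(x,v)$ be the probability that the walk from $x$ first enters $S$ at $v$. For $A$ disjoint from $S$, put $\pi_S(x,A)=\Pr_x(T_A<T_S)$, and let $\bar\pi_S(A)$ be its average over $x\in V$. Let $g_S$ be the inverse of the follower block of $L$, extended by zero on $S$. It is symmetric, and for followers $x,y,u$ and a leader $v$,
$$h(x)=\sum_{v'\in S}H_S(x,v')h(v'),\qquad H_S(x,v)=\sum_{z\sim v}g_S(x,z), \tag{2}$$
$$g_S(x,y)=\pi_S(x,y)\,g_S(y,y),\qquad 1/\Delta\le g_S(y,y)\le d(y,S), \tag{3}$$
$$\pi_S(x,y)\ge\pi_S(x,u)\,\pi_S(u,y). \tag{4}$$
Also, $\pi_S(x,y)\ge\Delta^{-j}$ if a path of followers with $j$ edges joins $x$ and $y$.

From now on $M\ge2$ is an integer. We call a quantity *moderate* if it depends only on $\Delta$ and $M$ and lies between $M^{-b}$ and $M^b$ for some $b=b(\Delta)$. Set
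$$\eta=\frac1{4\Delta M^2},\quad t=\lceil\log_2M\rceil,\quad \ell=6\Delta t+2,\quad \rho=2\ell+2,\quad s=\Delta^{\rho+1}.$$
All of these are moderate, and a ball of radius $\rho$ has at most $s$ nodes.

**Lemma 1.** *For every integer $K\ge1$ there is a set $U\ni l_0$ with $|U|\le K$ such that*
$$\bar\pi_S(A)\le 40|A|/K\qquad\text{whenever } S\supseteq U \text{ and } A\cap S=\emptyset. \tag{5}$$

*Proof.* Jiang, Munagala, and Wang [6] proved that, in any election with ranked preferences, there is a committee of at most $j$ candidates such that each candidate is preferred to the whole committee by at most a $32/j$ fraction of voters. With 33 in place of 32, the committee can be found in polynomial time [6, Sec. 4], [7].

We may assume $K>40$. Take as voters $O(K^2n)$ independent walks with uniform starting nodes, each ranking $V$ by order of first visit. By Hoeffding's inequality, with high probability each of the at most $n2^n$ events $\{T_v<T_W\}$ has empirical frequency within $1/K$ of its probability. Add $l_0$ to a committee for $j=K-1$. The resulting set $U$ has $\bar\pi_U(v)\le40/K$ for all $v\notin U$, and (5) follows by a union bound. ∎

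**Definition 3.** A *dial* for $S$ is a shortest path $q_0,\dots,q_\ell$ in $G$, consisting of followers, such that every other node within distance two of $\{q_2,\dots,q_\ell\}$ is a leader. Its *port* is $q_0$.

**Lemma 2.** *Let $x,y$ be followers outside a dial with port $q_0$, and suppose that*
$$|\pi_S(x,q_0)-\pi_S(y,q_0)|>4\Delta^{\ell+1}/R.$$
*If the leaders' opinions are independent fair coins, then $\Pr(|h(x)-h(y)|\le1/R)\le1/M$.*

*Proof.* Let $\phi_j=\pi_S(q_j,q_0)$. A walk can leave the dial without meeting a leader only through $q_0$. Hence $g_S(x,q_j)=\phi_jg_S(x,q_0)$, likewise for $y$, and $1=\phi_0\ge\dots\ge\phi_\ell\ge\Delta^{-\ell}$.

Call $j\in[2,\ell-1]$ a branch index if $\deg q_j\ge3$. For such $j$ we have $3\phi_j\le\phi_{j-1}+\phi_{j+1}$, so $\phi_j\le\phi_{j-1}/2$. Since $G\in\mathcal G_\Delta$, there are at least $6t$ branch indices. Take every sixth one, $j_1<\dots<j_t$, and choose a leader $v_i$ adjacent to $q_{j_i}$.

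The follower neighbors of $v_i$ lie on the dial. There are at most three of them, and their indices are at least $j_i-2$. By (2), $H_S(x,v_i)=a_i\,g_S(x,q_0)$, likewise for $y$, where $\phi_{j_i}\le a_i\le3\phi_{j_i-2}$. At least four branch indices lie in $(j_i,j_{i+1}-2]$, so $a_{i+1}\le3a_i/16$.

The $2^t$ subset sums of the $a_i$ therefore differ pairwise by at least $\Delta^{-\ell}/2$. By (3),
$$|g_S(x,q_0)-g_S(y,q_0)|>4\Delta^\ell/R.$$
Once the other opinions are fixed, the $2^t$ assignments to $v_1,\dots,v_t$ thus give values of $h(x)-h(y)$ that are more than $2/R$ apart. At most one of them lies in $[-1/R,1/R]$. ∎

The next two lemmas are proved in the Appendix.

**Lemma 3.** *There are moderate $\alpha$ and $C_*$ with the following property. For $U$ as in Lemma 1, there is a set $S\supseteq U$ with a collection of dials, together containing at most $C_*K$ nodes, such that all but $2n/M+C_*K$ followers $x$ are of one of two types:*

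- diffuse: *$H_S(x,v)\le\Delta\eta$ for every $v\in S$;*
- tuned: *$\pi_S(x,p)\ge\alpha$ for the port $p$ of one of the dials.*

**Lemma 4.** *Let $m=\lceil CM^4\chi n/R\rceil$ and $M^a\chi\le R\le n$, where $C$ and $a$ are large enough in terms of $\Delta$. For every nonempty $S$ there is a random set $F$, with $|F|\le2m$, with the following property. Draw $x,y\in V$ uniformly, independently of each other and of $F$, and put*
$$w=H_{S\cup F}(x,\cdot)-H_{S\cup F}(y,\cdot).$$
*Let $\mathcal B$ be the event that $\|w\|_\infty\le1/(4M^2)$ and fewer than $M^2$ entries of $w$ exceed $2/R$ in absolute value. Then $\Pr(\mathcal B)\le3/M$.*

*Proof of Theorem 1.* Put
$$\zeta=\min\{\Delta\eta,\ \alpha\Delta^{-\ell}/4\},\qquad K=\lceil80mM/\zeta\rceil.$$
Obtain $U$, $S$, and $F$ from Lemmas 1, 3, and 4, and delete from $F$ any nodes of $S$. Give the nodes of $S\cup F$ independent fair opinions. Both $C_*K$ and $m$ are at most a moderate multiple of $\chi n/R$. So for large $a$ the leader budget is met, and $2C_*K\le n/M$.

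Call $x$ *regular* if it lies outside $S$ and the dials, is diffuse or tuned, and satisfies $\pi_S(x,F)<\zeta$. By (5), $\bar\pi_S(F)\le\zeta/M$. Markov's inequality and Lemma 3 show that at most $4n/M$ nodes are not regular.

For each tuned $x$, fix a port $p(x)$ as in Lemma 3. Now draw $x,y$ independently and uniformly. By (5), the probability that $x$ is tuned and $\pi_S(y,p(x))\ge\alpha/4$ is at most $160/(\alpha K)\le1/M$. Discard this event, the same event with $x$ and $y$ exchanged, the event $\mathcal B$, and the event that $x$ or $y$ is not regular. Their total probability is at most $13/M$, and none of them depends on the coins. Two cases remain.

*Case 1: One of the nodes, say $x$, is tuned.* If $F$ met the dial of $p(x)$, then $\pi_S(x,F)\ge\alpha\Delta^{-\ell}>\zeta$. So this path is still a dial for $S\cup F$. Moreover,
$$\pi_{S\cup F}(x,p(x))\ge\alpha-\zeta\ge\alpha/2,\qquad \pi_{S\cup F}(y,p(x))<\alpha/4 .$$
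Since $R\ge M^a$, Lemma 2 applies for large $a$, and $|h(x)-h(y)|\le1/R$ has probability at most $1/M$.

*Case 2: Both nodes are diffuse.* For $v\in S$ we have $H_{S\cup F}(x,v)\le H_S(x,v)\le\Delta\eta$. For $v\in F$ we have $H_{S\cup F}(x,v)<\zeta\le\Delta\eta$. The same holds for $y$, so $\|w\|_\infty\le1/(4M^2)$. Since $\mathcal B$ fails, at least $M^2$ entries of $w$ exceed $2/R$ in absolute value.

Erdős [9] showed that a linear combination of $j$ independent fair bits, with all coefficients exceeding $\delta$ in absolute value, lies in a given interval of length $\delta$ with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$. By (2), the probability that $|h(x)-h(y)|\le1/R$ is again at most $1/M$.

The expected fraction of pairs with $|h(x)-h(y)|\le1/R$ is thus at most $14/M$. With probability at least $1/2$, the actual fraction is at most $28/M$. Since $n_f\ge n/2$, we then have $\sum_ip_i^2\le112/M$ for $R$ or more bins. Exchanging opinions 0 and 1 preserves $|h(x)-h(y)|$, so we may assume $l_0\in S_0$. Replacing $M$ by $\lceil112M\rceil\le M^8$ and applying (1) proves the bounds.

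The constructions in Lemmas 1, 3, and 4 run in randomized polynomial time. The indices of the output can be computed, so we repeat the procedure until it succeeds. ∎

**Corollary 1.** *For every $\Delta\ge3$ there is $c>0$ such that the following holds for all sufficiently large $n$. If $G\in\mathcal G_\Delta$, $k,R\le n$, and $kR/n\ge\ln^3n$, then one can find in randomized polynomial time a placement with $l_0\in S_0$ and at most $\min\{k,n/2\}$ leaders such that, with $R$ or more bins,*
$$\mathcal O_{\rm Sim}\ge1-(kR/n)^{-c},\qquad \mathcal O_{\rm Shan}\ge c\ln(kR/n).$$

*Proof.* Apply Theorem 1 with $c=1/(3a)$ and $M=(kR/n)^c$. Then $M^a\chi\le kR/n\le R$. ∎

Taking $R=\lceil n/2\rceil$ covers the case of $n_f$ bins studied in [1]. There the two indices never exceed $1$ and $\ln n$. On $\mathcal G_\Delta$ with $n_f$ bins, we therefore obtain a $(1-o(1))$-approximation for (LS1) when $k\ge2\ln^3n$. We also obtain a constant-factor approximation for (LS2) when $k\ge n^{\epsilon}$ for a fixed $\epsilon>0$.

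### B. Expanders

We next show that $kR/n$ is the right parameter.

**Theorem 2.** *Suppose that $G$ has maximum degree at most $\Delta$ and that the second smallest eigenvalue of $L$ is at least $\lambda>0$. There is $C=C(\Delta,\lambda)$ such that every placement of $k\le n/2$ leaders satisfies, with $R$ bins and $B=1+kR/n$,*
$$\mathcal O_{\rm Shan}\le\ln(CB),\qquad \mathcal O_{\rm Sim}\le1-\frac1{CB}+\frac2n .$$

*Proof.* Let $h_*$ be a median of $h$ on $V$. For $\delta>0$, let $N_\delta$ be the number of nodes with $h\ge h_*+\delta$, and put $f=\min\{\delta,\max\{h-h_*,0\}\}$. This is a nondecreasing 1-Lipschitz function of $h$, and it vanishes on at least half of the nodes. Since $Lh$ is supported on the leaders and bounded by $\Delta$,
$$\lambda N_\delta\delta^2/2\le f^TLf\le f^TLh\le\delta k\Delta .$$
The same argument applies below the median.

Let $J$ be the bin index of a random follower minus the bin index of $h_*$. It follows that $\Pr(|J|\ge j+1)\le8\Delta B/(\lambda j)$ for $j\ge1$. Hence $\mathbb E\ln(1+|J|/B)$ is bounded in terms of $\Delta$ and $\lambda$. Since $\sum_{j\in\mathbb Z}(1+|j|/B)^{-2}\le3B$, Gibbs' inequality gives
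$$\mathcal O_{\rm Shan}\le\ln(3B)+2\,\mathbb E\ln(1+|J|/B)\le\ln(CB).$$
The Simpson bound follows from (1). ∎

Three-regular expanders belong to $\mathcal G_\Delta$. So for $k\le n/2$, Corollary 1 is best possible apart from the value of $c$: in its range, the worst-case optimal value of (LS2) is of order $\ln(kR/n)$.

## IV. Examples

We illustrate the theorems and their hypotheses on several families.

*Expanders.* Here $r(u,v)\le2/\lambda$, so $\chi$ is bounded. Fix a sufficiently large $M$, and let $R\le n$ exceed a suitable constant. On every expander in $\mathcal G_\Delta$, Theorems 1 and 2 show that the least number of leaders achieving Simpson index $1-1/M$ is $\Theta(n/R)$.

*Tori of fixed dimension at least three.* Effective resistances are again bounded. With $n_f$ bins, $M^{O(1)}$ leaders achieve Simpson index $1-1/M$ on all sufficiently large tori. This number does not depend on the size of the population.

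*Complete graphs.* All followers agree under every placement, so the degree bound in Theorem 1 cannot simply be dropped.

*Paths.* Two consecutive leaders with random opinions agree with probability $1/2$, and then all followers between them are unanimous. Our method therefore fails on long chains, although paths themselves can be made diverse by other means [1].

## V. Conclusion

For bounded-degree networks without long degree-two chains, we have determined the worst-case number of binary leaders needed for a large fixed level of diversity. It is $n/R$ up to a factor $O(\log^2n)$, for every $R$ between a constant multiple of $\log^2n$ and $n$. The proof also gives polynomial-time approximation guarantees for the multi-leader problems.

We have not determined the best exponent of $M$, or whether the factor $\chi$ can be removed. Theorem 1 does not cover two bins. The restriction on chains is used only in Lemma 2, and we expect that it can be lifted.

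## References

[1] E. Mackin and S. Patterson, "Maximizing diversity of opinion in social networks," arXiv:1811.03706, 2018.

[2] L. Vassio, F. Fagnani, P. Frasca, and A. Ozdaglar, "Message passing optimization of harmonic influence centrality," *IEEE Trans. Control Netw. Syst.*, 2014.

[3] Y. Yi, T. Castiglia, and S. Patterson, "Shifting opinions in a social network through leader selection," arXiv:1910.13009, 2019.

[4] Y. Yi and S. Patterson, "Disagreement and polarization in two-party social networks," arXiv:1911.11338, 2019.

[5] D. Acemoglu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, 2013.

[6] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

[7] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, "Group fairness in committee selection," *ACM Trans. Econ. Comput.*, 2020.

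[8] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM*, 2005.

[9] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, 1945.

[10] R. M. Burton and M. Keane, "Density and uniqueness in percolation," *Comm. Math. Phys.*, 1989.

[11] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[12] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

## Appendix

### A. Proof of Lemma 3

The leaders surrounding a dial may cut followers off from its port. The next lemma finds a location where two ports serve almost everyone affected. For a follower $z$, let
$$A_S(z)=\{u:g_S(u,z)\ge\eta\}.$$

**Lemma 5.** *There are moderate $\Lambda,\kappa,\beta$ with the following property. Let $S\supseteq U$, and let $z$ be a follower adjacent to $S$ with $|A_S(z)|\ge\Lambda$. Then some ball of radius $\rho$, at distance at least two from $S$, contains a set $I$ and one or two dials for $S\cup I$ such that:*

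1. *$\pi_S(z,u)\ge\kappa$ for every $u\in I$;*
2. *with at most $n/(\Delta KM)$ exceptions, every $x$ with $\pi_S(x,I\cup\{z\})\ge\eta$ satisfies $\pi_{S\cup I}(x,p)\ge\beta$ for one of the new ports $p$.*

*Proof.* Set
$$N=\big\lceil(320\,\Delta^{\rho+1}M/\eta^2)^3\big\rceil,\qquad \Lambda=\lceil s\Delta^\rho/\eta\rceil+Ns^2,\qquad \kappa=\frac{\eta\Delta^{-\rho}}{\Lambda+\rho}.$$

*Step 1: Candidate balls.* By the maximum principle, $A_S(z)$ is connected and contains $z$. Choose a connected subset $\Gamma\ni z$ of size $\Lambda$.

If $o\in\Gamma$ has $d(o,S)\le\rho+1$, then a follower path of length at most $\rho$ joins $o$ to a follower $z'$ adjacent to $S$. This node has $g_S(z,z')\ge\eta\Delta^{-\rho}$. By (2), the values $g_S(z,z')$ over all followers adjacent to $S$ sum to at most one. So there are at most $s\Delta^\rho/\eta$ such nodes $o$.

From the remaining nodes of $\Gamma$, greedily choose $o_1,\dots,o_N$ at pairwise distances greater than $2\rho$. The balls $B_i$ of radius $\rho$ around them are disjoint and lie at distance at least two from $S$. Put $\Omega=\{z\}\cup\bigcup_iB_i$.

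Every $u\in\Omega$ has $g_S(u,z)\ge\eta\Delta^{-\rho}$ and $d(u,S)\le\Lambda+\rho$. By (3) and (4), for $u,u'\in\Omega$,
$$\pi_S(u,z)\ge\eta\Delta^{-\rho},\qquad\pi_S(z,u)\ge\kappa,\qquad\pi_S(u,u')\ge\kappa^2. \tag{6}$$
This proves item 1 for any $I\subseteq\Omega$.

Let $\nu(u)$ be the probability that a walk with uniform start first enters $\Omega\cup S$ at $u\in\Omega$. By (5) and (6),
$$\nu(\Omega)\le\frac{\Delta^\rho}{\eta}\,\bar\pi_S(z)\le\frac{40\Delta^\rho}{\eta K}. \tag{7}$$
This bound does not depend on $N$. Write $\bar\nu=\nu/\nu(\Omega)$.

*Step 2: A ball with essentially two sides.* Call $u,u'\in\Omega\setminus B_i$ *linked at $i$* if
$$g_{S\cup B_i}(u,u')\ge\theta:=(\kappa^2\Delta^{-\rho}/2)^2/\Delta .$$
A triple of nodes of $\Omega$ is *split at $i$* if all three lie outside $B_i$ and no two are linked at $i$.

We claim that no triple is split at two indices $i\ne j$. Suppose otherwise. By (6), the walk from each of the three nodes reaches $B_i\cup B_j$ before $S$ with probability at least $\kappa^2$. So for each node, one of the two balls is reached before both $S$ and the other ball with probability at least $\kappa^2/2$. Two of the nodes, $u$ and $u'$, share such a ball, say $B_j$. Each of them then reaches $o_j$ before $S\cup B_i$ with probability at least $\kappa^2\Delta^{-\rho}/2$. By (3), (4), and symmetry,
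$$g_{S\cup B_i}(u,u')\ge\pi_{S\cup B_i}(u,o_j)\,\pi_{S\cup B_i}(u',o_j)\,g_{S\cup B_i}(o_j,o_j)\ge\theta,$$
a contradiction.

Draw three nodes independently from $\bar\nu$. By the claim and the disjointness of the balls, some $i$ satisfies
$$\bar\nu(B_i)+\Pr(\text{the triple is split at }i)\le2/N.$$
For $u_1,u_2\in\Omega\setminus B_i$, possibly equal, let $W(u_1,u_2)$ be the set of nodes of $\Omega\setminus B_i$ linked to neither. Choose $u_1,u_2$ to minimize $\omega=\bar\nu(W(u_1,u_2))$. Revealing the random triple one node at a time shows that it is split with probability at least $\omega^3$. Therefore the set $W^*=B_i\cup W(u_1,u_2)$ satisfies
$$\bar\nu(W^*)\le4N^{-1/3}. \tag{8}$$

By (6), for $j=1,2$ there is $b_j\in B_i$ with $H_{S\cup B_i}(u_j,b_j)\ge\kappa^2/s$. Necessarily $d(b_j,o_i)=\rho$. Each $u\in\Omega\setminus W^*$ is linked to some $u_j$, so (3) gives
$$H_{S\cup B_i}(u,b_j)\ge\beta_0:=\frac{\theta\kappa^2}{s(\Lambda+\rho)}. \tag{9}$$

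*Step 3: The dials.* Fix shortest paths from $b_1$ and $b_2$ to $o_i$, and let $P_1,P_2$ be their initial segments of $\ell$ edges.

If $d(P_1,P_2)>2$, put $I=B_i\setminus(P_1\cup P_2)$. Then $P_1$ and $P_2$ are dials, with ports $b_1$ and $b_2$.

Otherwise, obtain $I$ from $B_i$ by removing the whole path from $b_1$ to $o_i$, the segment $P_2$, and a path of length at most two joining $P_1$ to $P_2$. Removed nodes that are not on the first path are at distance at least $\ell+1$ from $o_i$. So the last $\ell$ edges of the first path form a dial, whose port is at distance $\ell$ from $o_i$.

In both cases, a follower path of length at most $2\rho$ joins each $b_j$ to a port.

By (7), (8), and Markov's inequality, the fraction of nodes whose walk first enters $\Omega\cup S$ in $W^*$ with probability above $\eta/2$ is at most
$$\frac{2}{\eta}\cdot4N^{-1/3}\cdot\frac{40\Delta^\rho}{\eta K}\le\frac1{\Delta KM}.$$
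From any other $x$ with $\pi_S(x,I\cup\{z\})\ge\eta$, the walk first enters $\Omega\cup S$ in $\Omega\setminus W^*$ with probability at least $\eta/2$. There are at most two ports, so (9) gives item 2 with $\beta=\eta\beta_0\Delta^{-2\rho}/4$. ∎

*Proof of Lemma 3.* Let $Z$ be the set of nodes outside $U$ that are adjacent to $U$, so $|Z|\le\Delta K$. Put
$$\gamma=\min\{\Delta^{-\ell}/2,\ \beta/(80\Delta sM)\}.$$
Start with $S=U$. Call $z\in Z$ *eligible* if it has not been processed, $|A_S(z)|\ge\Lambda$, and $\pi_S(z,p)\le\kappa\gamma$ for every port $p$ created so far. While an eligible node exists, process it by applying Lemma 5 and adding $I$ to $S$.

There are at most $\Delta K$ steps. Each requires only linear algebra and a search over triples of nodes. Nodes of $Z$ remain followers throughout.

Consider one step and an earlier port $p$. By (4) and item 1, $\pi_S(u,p)\le\gamma$ for all $u\in I$. Since $\gamma<\Delta^{-\ell}$, the set $I$ misses all earlier dials, and they remain dials. The strong Markov property also gives
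$$\pi_S(x,p)-\pi_{S\cup I}(x,p)\le\gamma\,\pi_S(x,I).$$
By (5), the right side, summed over all steps and averaged over $x$, is at most $40\Delta s\gamma\le\beta/(2M)$. So for all but $n/M$ nodes $x$, no probability $\pi_S(x,p)$ falls by more than $\beta/2$ after $p$ is created. Discard the other nodes, together with the at most $n/M$ exceptions from all uses of item 2.

Now let $S$ be the final set, and let $x$ be a remaining follower that is not diffuse. Some leader $v$ has $H_S(x,v)>\Delta\eta$. By (2), some follower $z\sim v$ has $g_S(x,z)>\eta$. By (3), $\pi_S(x,z)>\eta$.

*Case 1: Either $v\notin U$ or $z$ was processed.* At the step that added $v$, or that processed $z$, the node $x$ met the hypothesis of item 2. Hence $\pi_S(x,p)\ge\beta/2$ at the end, for some port $p$.

*Case 2: $v\in U$ and $z$ was not processed.* Then $z\in Z$ is not eligible at the end. One possibility is that $|A_S(z)|<\Lambda$. Since $x\in A_S(z)$, this accounts for at most $\Delta K\Lambda$ nodes $x$ in total. Otherwise $\pi_S(z,p)>\kappa\gamma$ for some port $p$, and (4) gives $\pi_S(x,p)\ge\eta\kappa\gamma$.

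The lemma follows with $\alpha=\min\{\beta/2,\eta\kappa\gamma\}$ and $C_*=1+\Delta s+\Delta\Lambda$. ∎

### B. Proof of Lemma 4

Two further lemmas are needed.

**Lemma 6.** *There are $q,\sigma\ge1$ with $q\sigma=O(\Delta\chi)$, and sets $Q(u)\subseteq V$ of size at most $q$, such that any distinct $u,v$ have a node $c\in Q(u)\cap Q(v)$ with $r(u,c)+r(c,v)\le\sigma\, r(u,v)$.*

*Proof.* Thorup and Zwick [8] construct such sets in randomized polynomial time for every $n$-point metric, with $q,\sigma=O(\ln n)$. Effective resistance is a metric. Alternatively, since $r(u,v)\ge1/\Delta$, we may take $Q(u)=\{l_0\}$ and $\sigma=2\Delta\max r$. Use the better choice. ∎

The second lemma says that walks from two random nodes can rarely be merged by the time they leave a random set, unless some fixed node often belongs to that set.

**Lemma 7.** *Let $x,y$ be independent uniform nodes. Let $\mathcal A$ be an event and $D$ a random set, both possibly depending on $x,y$. Suppose that $\Pr(\mathcal A,\ v\in D)\le\epsilon$ for every node $v$. Suppose also that on $\mathcal A$ we have $D\ne V$ and*
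$$\|H_{V\setminus D}(x,\cdot)-H_{V\setminus D}(y,\cdot)\|_1\le1 .$$
*Then $\Pr(\mathcal A)\le4(\Delta+2)\sqrt\epsilon+4/n$.*

*Proof.* Define
$$E_x=\{v:\Pr(\mathcal A,\ v\in D\mid x)>\sqrt\epsilon\},$$
and define $E'_y$ in the same way by conditioning on $y$. Each fixed node lies in each of these sets with probability at most $\sqrt\epsilon$. In particular, each set equals $V$ with probability at most $\sqrt\epsilon$.

Given $x$, $y$, $D$, and whether $\mathcal A$ holds, run random walks $X$ from $x$ and $Y$ from $y$. On $\mathcal A$, couple them so that, with probability at least $1/2$, their first nodes outside $D$ coincide and their subsequent moves agree. Let $\xi$ be the first node of $X$ outside $E_x$, and let $\xi'$ be the first node of $Y$ outside $E'_y$, when these exist.

Given $x$, the node $\xi$ is independent of $(y,D,\mathcal A)$. Therefore
$$\Pr(\mathcal A,\ \xi\in D)\le\sqrt\epsilon,\qquad \Pr(\xi=y\text{ or }\xi\text{ has a neighbor in }E'_y)\le\frac1n+\Delta\sqrt\epsilon. \tag{10}$$
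The symmetric bounds hold for $\xi'$.

Suppose that $\mathcal A$ holds, the coupling succeeds, and $\xi,\xi'$ exist and lie outside $D$. Then each walk exits $D$ no later than it exits its own set, $E_x$ or $E'_y$. Follow the common part of the walks until one of these latter exits first occurs, say that of $X$ at $\xi$. At that moment $Y$ is also at $\xi$. Either $Y$ has not moved, or its previous position was in $E'_y$. So the second event in (10) occurs. Summing over all possibilities,
$$\Pr(\mathcal A)/2\le2\big(\sqrt\epsilon+\sqrt\epsilon+\Delta\sqrt\epsilon+1/n\big).\qquad∎$$

*Proof of Lemma 4.*

*Step 1: Choosing $F$.* Consider a game in which each of $m$ players chooses two nodes. Let $S^*$ be the union of $S$ and all chosen nodes, and let $w^*=H_{S^*}(x,\cdot)-H_{S^*}(y,\cdot)$. A player *wins* the pair $(x,y)$ if it alone chose some node $u\notin S$ for which at most $M^2+4$ nodes $v\in S^*$ have $|w^*(v)|\ge|w^*(u)|$. Its payoff is the fraction of pairs it wins. Each pair has at most $M^2+4$ winners.

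There is a distribution on action profiles under which no player gains more than $1/m$ by switching to a fixed action. The empirical play of randomized exponential weights gives such a distribution, with high probability, in polynomial time [12, Ch. 4]. Choose a player whose expected payoff is at most $(M^2+4)/m$, and let $F$ be the union of the other players' choices. For every fixed action $e$,
$$\Pr\big(e\text{ wins }(x,y)\text{ against }F\big)\le(M^2+5)/m. \tag{11}$$

*Step 2: A large voltage difference gives a win.* Put $S'=S\cup F$ and $\psi=g_{S'}(x,\cdot)-g_{S'}(y,\cdot)$. Writing $\mathbf 1_x$ for the indicator vector of $x$, we have
$$L\psi=\mathbf 1_x-\mathbf 1_y-w. \tag{12}$$
We claim that, on $\mathcal B$, the action $e=\{u,v\}$ wins whenever
$$|\psi(u)-\psi(v)|>8\,r(u,v)/R. \tag{13}$$

Let $w'=H_{S'\cup e}(x,\cdot)-H_{S'\cup e}(y,\cdot)$. By the strong Markov property,
$$\psi=\sum_{c\in e\setminus S'}w'(c)\,g_{S'}(c,\cdot)\ \text{ on }e,\qquad w=w'+\sum_{c\in e\setminus S'}w'(c)\,H_{S'}(c,\cdot)\ \text{ on }S'.$$
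The quantity $g_{S'}(c,u)-g_{S'}(c,v)$ is the voltage between $c$ and $S'$ when $S'$ is merged into one node and a unit current flows from $u$ to $v$. Its absolute value is therefore at most $r(u,v)$. So (13) and the first identity give
$$\mu:=\max_{c\in e\setminus S'}|w'(c)|>4/R.$$

By the second identity, the entries on $S'$ change by at most $2\mu$ in total. Hence at most three of the entries with $|w|\le2/R$ can reach absolute value $\mu$. On $\mathcal B$, at most $(M^2-1)+3+2$ entries of $w'$ thus have absolute value at least $\mu$. This proves the claim.

Let $D$ be the set of nodes $u$ for which (13) holds with some $v\in Q(u)$. By (11),
$$\Pr(\mathcal B,\ u\in D)\le\epsilon:=q(M^2+5)/m\qquad\text{for every }u. \tag{14}$$
By Lemma 6,
$$|\psi(u)-\psi(v)|\le8\sigma\,r(u,v)/R\qquad\text{for all }u,v\notin D. \tag{15}$$

*Step 3: The walks merge on leaving $D$.* Put $d_0=R/(16(\Delta+2)^2\sigma)$, which is at least one for large $a$. Let $\mathcal A$ be the event that $\mathcal B$ holds and $|D|\le d_0$. By (14) and Markov's inequality,
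$$\Pr(\mathcal B\setminus\mathcal A)\le\epsilon n/d_0.$$

Assume that $\mathcal A$ holds. Put $P=V\setminus D$, and let $\partial$ be the set of nodes of $P$ that are adjacent to $D$ or equal to $x$ or $y$. Then $|\partial|\le(\Delta+2)d_0$.

The Schur complement $L_P$ of $L$ onto $P$ is the Laplacian of a weighted network with conductances $c_{uv}$ and the same effective resistances. Eliminating $D$ from (12) gives
$$L_P(\psi|_P)=H_P(x,\cdot)-H_P(y,\cdot)-\sum_vw(v)H_P(v,\cdot).$$
Both $H_P(x,\cdot)$ and $H_P(y,\cdot)$ are supported on $\partial$. Summing over $\partial$ and using (15), we get
$$\|H_P(x,\cdot)-H_P(y,\cdot)\|_1\le\frac{8\sigma}R\sum_{u\in\partial}\sum_{v\in P}c_{uv}\,r(u,v)+\sum_{v\in D\cup\partial}|w(v)|. \tag{16}$$

By Kirchhoff's theorem [11], $c_{uv}r(u,v)$ is the probability that the edge $uv$ lies in a weighted random spanning tree of the reduced network. So edges within $\partial$ contribute at most $2|\partial|$ to the double sum. Edges from $\partial$ to $P\setminus\partial$ are edges of $G$, and they contribute at most $\Delta|\partial|$. The first term of (16) is thus at most $8\sigma(\Delta+2)^2d_0/R=1/2$.

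By the definition of $\mathcal B$, the second term is at most
$$M^2\cdot\frac1{4M^2}+\frac2R(\Delta+3)d_0\le\frac12 .$$

Lemma 7 now applies to $\mathcal A$, and we obtain
$$\Pr(\mathcal B)\le4(\Delta+2)\sqrt\epsilon+\frac4n+16(\Delta+2)^2\,\frac{\epsilon\sigma n}R .$$
The choice of $m$ gives $\epsilon\le\epsilon\sigma n/R=O(\Delta/(CM^2))$, and we have $n\ge M^a$. For large $C$ and $a$, each of the three terms is at most $1/M$. ∎
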